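# On the NP-Completeness of Clustering in the Plane: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzalez showed that it is NP-complete to decide whether a set of points in the euclidean plane can be split into k clusters of diameter at most w. A short proof of this theorem is given, directly from satisfiability. Each variable becomes a row of consecutive integer points and each clause becomes a column. An occurrence of a literal is recorded by moving one point one step sideways. No planar source problem, graph drawing or crossover gadget is used. The same construction gives hardness of approximation.

Keywords: NP-complete problems, clustering problems, diameter, satisfiability.

## I. INTRODUCTION

A natural way to group objects is to require that any two objects in one group be close to each other. This paper concerns the difficulty of doing so when the objects are points in the plane.

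We use the terminology of Gonzalez [G1]. Let V be a finite set of points in the plane with rational coordinates. A *k-split* of V is a partition of V into k nonempty sets $B_1,\ldots,B_k$, called *clusters*. Its objective function value is the largest cluster diameter,

$$\max_{1\le \ell\le k}\ \max_{p,q\in B_\ell}\|p-q\|.$$

The problem is denoted k-2MM, and we consider two forms of it.

> **Optimization:** Given V and k, find a k-split of least value.
>
> **Decision:** Given V, k and a rational w ≥ 0, does V have a split into at most k clusters with value at most w?

The main theorem of [G1] is that the decision problem is NP-complete. The proof outlined there starts from a restricted exact cover problem, builds a graph to be partitioned into triangles, removes its crossings with a gadget, and realizes the result by points.

Several other proofs are known. The theorem is implicit in the work of Fowler, Paterson and Tanimoto [FPT] on covering points by squares, and it was also obtained by Supowit [S]. The reductions in [FPT] and in Megiddo and Supowit [MS] start from 3-satisfiability. They represent each variable by a closed circuit, which must be routed to its clauses and across the other circuits. Feder and Greene [FG] gave a reduction with a very short combinatorial part. It depends on the NP-completeness of vertex cover in planar graphs of maximum degree three [GJ], and on drawing such graphs with controlled distances and path parities. Cerioli et al. [CFFP] proved the theorem for contact graphs of unit disks. Koana, Purohit and Simonov [KPS] used variable, wire and clause gadgets, starting from a version of satisfiability that is already embedded in a grid.

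The proof below assumes only that satisfiability is NP-complete. The coordinates of all the points are given in two lines, so nothing has to be routed, drawn or adjusted for parity. One direction of the proof is an explicit clustering, and the other is two uses of the pigeonhole principle.

Some of the ingredients are old. Chains that carry a truth value by being covered in one of two ways, and that cross by sharing a cluster, go back to [FPT] and [MS]. Horizontal variables and vertical clauses are a familiar layout, used for example by Fekete et al. [FHMPP] for hitting segments and lines. Lemma 1 is the standard way of making clauses monotone (see [Go]). What appears to be new is the encoding of a literal by one displaced point. Together with an ordering of the clauses, it allows straight rows and columns to replace the circuits and clause gadgets.

In section II we prove that the k-2MM decision problem is NP-complete. In section III we read off some known consequences from the same construction.

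## II. The NP-Completeness of the k-2MM Decision Problem

We start from the following problem, which is NP-complete [C, K].

> **Satisfiability (SAT):** Given clauses $C_1,\ldots,C_m$, each a disjunction of literals over the variables $u_1,\ldots,u_n$, decide whether some truth assignment satisfies all of them.

Call an instance *ordered* if $j<j'$ whenever $C_j$ contains a literal $u_i$ and $C_{j'}$ contains its negation $\bar u_i$. In particular, no clause of an ordered instance contains both.

**Lemma 1:** SAT is NP-complete for ordered instances.

**Proof:** For each variable $u$, replace the literal $\bar u$ everywhere by a new variable $u'$. Then append all the clauses $(\bar u\vee\bar u')$ at the end. The result is ordered. A solution of the old instance extends to the new one by setting $u'=\bar u$. In a solution of the new instance $u'$ implies $\bar u$, so the old clauses are satisfied. □

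Given an ordered instance F, let $s_{ij}$ be $+1$ if $C_j$ contains $u_i$, $-1$ if it contains $\bar u_i$, and $0$ otherwise. The set V is the union of the following rows and columns of integer points (figure 1).

> **Row i** $(1\le i\le n)$: the points $(x,4i)$ with $2\le x\le 4m+2$.
>
> **Column j** $(1\le j\le m)$: the points $(4j,y)$ with $3\le y\le 4n+3$, except that for $1\le i\le n$ the point $(4j,4i+1)$ is replaced by $p_{ij}=(4j+s_{ij},\,4i+1)$.

A point of V is an *anchor* if both its coordinates are even, and a *link* otherwise. Each link belongs to just one row or to just one column. The number of clusters, k, is the number of anchors.

```
 y=11   . . o . . . o . .        . . a . . . b . .
   10   . . # . . . # . .        . . A . . . B . .
    9   . . . + . . o . .        . . . e . . f . .
    8   # o # o # o # o #   u2   C d D e E f F g G
    7   . . o . . . o . .        . . d . . . i . .
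    6   . . # . . . # . .        . . H . . . I . .
    5   . . . + . - . . .        . . . h . l . . .
    4   # o # o # o # o #   u1   J j K k L l M m N
    3   . . o . . . o . .        . . k . . . m . .
            C1      C2               C1      C2
```

*figure 1.* Left: V for $C_1=(u_1\vee u_2)$ and $C_2=(\bar u_1)$. Anchors are marked #, displaced links + or −, and other links o. Right: the clusters for $u_1$ false and $u_2$ true, one letter per cluster.

Call two integer points *near* if they differ by at most one in each coordinate. Near points are at distance at most $\sqrt2$, and all other pairs are at distance at least 2. When $s_{ij}\ne0$, call the anchor $(4j+2s_{ij},\,4i)$ the *exit* of $p_{ij}$. It lies in row i and in no column. The construction has two properties.

> i) No two anchors are near, and no two links of one column are near.
>
> ii) An anchor near a link either lies in that link's own row or column, or is its exit.

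Property i) holds because distinct integers of equal parity differ by at least two. For ii), a link that was not displaced has one even coordinate, which every anchor near it must share. A displaced link $p_{ij}$ is near four points with even coordinates. Two are in column j, one is the exit, and the fourth, $(4j+2s_{ij},\,4i+2)$, is not in V.

**Lemma 2:** If F is satisfiable, then V has a k-split of value at most $\sqrt2$.

**Proof:** Fix a satisfying assignment, and put $t_i=+1$ if $u_i$ is true and $t_i=-1$ if it is false. In each column j *choose* the highest link $p_{ij}$ with $s_{ij}=t_i$. There is one because $C_j$ is satisfied. Send every link to an anchor near it, as follows.

1. A link $(x,4i)$ of row i goes to $(x+t_i,\,4i)$.
2. A chosen link goes to its exit.
3. Any other link of column j, at height y, goes to $(4j,y+1)$ if it is below the chosen link, and to $(4j,y-1)$ if it is above.

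Each anchor forms a cluster with the links sent to it. Two links in one cluster are near unless they arrive from opposite sides, vertically or horizontally. We rule out both cases.

Only column links move vertically. An anchor in a column receives exactly one of them, and any other anchor receives them only from above, by rule 2.

An anchor in no row receives only one link. For an anchor in row i, we show that every arriving link moves horizontally by $0$ or $t_i$. Under rules 1 and 2 the move is $t_i$. Under rule 3, the only link that can reach $(4j,4i)$ with a horizontal move is $p_{ij}$, which then moves by $-s_{ij}$ and lies above the chosen link. Since the highest candidate was chosen, $s_{ij}\ne t_i$, and so $-s_{ij}\in\{0,t_i\}$. □

**Lemma 3:** If V has a split into at most k clusters with value less than 2, then F is satisfiable.

**Proof:** Points in one cluster are near. By i) and the definition of k, every cluster contains exactly one anchor.

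Column j has $2n+1$ links, which lie in different clusters by i), but only $2n$ anchors. By ii), some $p_{ij}$ with $s_{ij}\ne 0$ therefore shares a cluster with its exit. Select the corresponding literal of $C_j$. It suffices to show that no two selected literals are complementary, since all of them can then be made true.

Suppose that $u_i$ is selected in $C_j$ and $\bar u_i$ in $C_{j'}$. As F is ordered, $j<j'$. Consider $p_{ij}$, $p_{ij'}$ and the links of row i whose first coordinates lie strictly between theirs. These points have first coordinates

$$4j+1,\ 4j+3,\ \ldots,\ 4j'-1,$$

so they lie in $2(j'-j)$ different clusters. The two outer points are clustered with their exits, and by ii) the others are clustered with adjacent anchors of row i. Hence the anchors of all these clusters are among

$$(4j+2,\,4i),\ (4j+4,\,4i),\ \ldots,\ (4j'-2,\,4i).$$

This list has only $2(j'-j)-1$ members, a contradiction. □

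**Theorem 1:** The k-2MM decision problem is NP-complete, even when the points have integer coordinates and $w=3/2$.

**Proof:** A proposed split can be checked by comparing squared distances with $w^2$, so the problem is in NP. The set V has $7mn+m+n$ points and can be written down in polynomial time. Since $\sqrt2<3/2<2$, lemmas 2 and 3 show that $(V,k,3/2)$ is a yes instance iff F is satisfiable. The theorem follows from lemma 1. □

## III. Consequences for Related Problems

Lemmas 2 and 3 leave a gap between the values $\sqrt2$ and 2, which gives hardness of approximation.

**Theorem 2:** For every $\rho<\sqrt2$, it is NP-hard to find a k-split whose value is at most $\rho$ times the optimum. If distances are measured in the $L_\infty$ or the $L_1$ metric, the same holds for every $\rho<2$.

**Proof:** By lemmas 2 and 3, such a split of V has value less than 2 iff F is satisfiable. In $L_\infty$, near points are at distance at most 1 and other pairs at distance at least 2, so the argument applies to every $\rho<2$. The map $(x,y)\mapsto((x+y)/2,\,(x-y)/2)$ turns $L_\infty$ distances into equal $L_1$ distances. □

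The euclidean bound covers the ratio 1.36 announced in the introduction of [G1]. It does not reach the later ratios 1.732 of [G2] and 1.969 of [FG]. The bounds for $L_\infty$ and $L_1$ are due to [FG], and are matched by the factor two algorithm of [G2]. The further results stated in [G1], on sums of distances and on partition into triangles, are not treated here.

The size of V also gives a short proof of a lower bound from [KPS], where a matching algorithm appears. We use the following result of [IPZ]: under the exponential time hypothesis, 3-satisfiability with n variables and m clauses cannot be decided in time $2^{o(n+m)}$.

**Theorem 3:** Under the exponential time hypothesis, the k-2MM decision problem on N points cannot be solved in time $2^{o(\sqrt N)}$.

**Proof:** Lemma 1 turns an instance with n variables and m clauses into an ordered instance with $2n$ variables and $m+n$ clauses. The resulting set V has $N=O((n+m)^2)$ points. □
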